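# A Short Proof of the Recovery Guarantee for Tensor Slices

Claude

*Autonomous unpublished manuscript*

## Abstract

We revisit the problem of recovering the individual slices of a tensor from a noisy observation of its entries. Farias and Li (2017) proved that their slice learning algorithm recovers every slice at a nearly optimal rate when the noise is balanced and has bounded sixth moments. We give a self-contained proof of their theorem in about a page. It uses the optimality property of the singular value decomposition, elementary norm inequalities, and the additivity of variance. The main simplification is a pointwise inequality that makes it unnecessary to study the dependence between the learned subspaces and the slice projected onto them. The proof gives explicit constants and needs only fourth moments.

## 1 Introduction

Suppose a retailer records $n$ kinds of interaction between $m$ customers and $m$ products, each as a noisy $m\times m$ matrix. If the underlying matrices share $r$-dimensional column and row spaces, then all of the data can help to estimate any one of them. The *slice learning* algorithm of Farias and Li (2017) learns the two spaces from the pooled data and projects each matrix onto them. Their main theorem shows that, for a strong signal, every matrix is recovered with mean squared error $O(r^2/m^2+r^2/(mn))$.

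A proof of this theorem has to deal with two issues.

**Subspace Error:** The pooled data form a very wide matrix, and its leading singular subspace must be shown to improve as $n$ grows.

**Reuse of Data:** Each slice is projected onto subspaces that it helped to determine. The error therefore contains a product of two dependent quantities, the subspace error and the noise in the slice. The natural bound on the square of this product is a polynomial of degree six in the noise.

### 1.1 Our Contribution

We prove the theorem in full, for the same algorithm and with the same dependence on every parameter.

**A Simpler Proof:** A difference of two orthogonal projections has operator norm at most one. We use this fact after splitting the size of the noise into a constant and an overshoot. Against the constant, dependence is irrelevant. Against the overshoot, we replace the subspace error by one. No product of dependent quantities remains to be estimated. The subspace error itself takes one variance bound and one chain of inequalities, so no perturbation theorem or random matrix estimate is invoked.

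**A Stronger Statement:** Since the degree six polynomial never arises, fourth moments suffice. A few further lines improve the rate for the error *averaged* over slices to $O(r^2/m^2+r/(mn))$. We do not claim this second improvement for the worst slice.

We set up the problem in §2, discuss earlier work in §3, and recall the algorithm in §4. The guarantee is stated in §5 and proved in §6, and §7 concludes. The Appendix contains two side arguments that the main proof does not use.

## 2 Model and Problem

Let $M\in\mathbb R^{m\times m\times n}$ have entries in $[-1,1]$ and slices $M^1,\dots,M^n\in\mathbb R^{m\times m}$. We observe $X=M+\epsilon$, where the entries of $\epsilon$ are independent and have mean zero. An estimator $\hat M$ is judged by its average and worst errors over the slices:

$$\mathrm{MSE}(\hat M)=\frac1{nm^2}\sum_{j=1}^n\mathsf E\|\hat M^j-M^j\|_F^2,\qquad \mathrm{SMSE}(\hat M)=\max_{1\le j\le n}\frac1{m^2}\mathsf E\|\hat M^j-M^j\|_F^2 .$$

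Clearly $\mathrm{MSE}\le\mathrm{SMSE}$.

We write $\langle B,C\rangle=\operatorname{tr}(B^\top C)$, and $\|\cdot\|_{\rm op}$ for the operator norm. For a random matrix or scalar $Z$, we use the norm $\|Z\|_{L^2}=(\mathsf E\|Z\|_F^2)^{1/2}$.

### 2.1 Slice Rank

The two *unfoldings* of $M$ are the $m\times mn$ matrices

$$M_{(1)}=[\,M^1\ \cdots\ M^n\,],\qquad M_{(2)}=[\,(M^1)^\top\ \cdots\ (M^n)^\top\,].$$

The *slice rank* $r$ of $M$ is the larger of their ranks. Let $P_i$ be the orthogonal projection onto the column space of $M_{(i)}$. Then $P_1M^jP_2=M^j$ for every $j$.

## 3 A Lower Bound and Earlier Approaches

The benchmark for this problem is Proposition 1 of Farias and Li (2017). It states that, over tensors of slice rank at most $r$ with observations in $[-1,1]$, every estimator has worst-case MSE of order at least

$$\frac{r^2}{m^2}+\frac r{mn}.\tag{1}$$

We use this result only for comparison.

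### 3.1 Earlier Approaches

The only earlier treatment of the upper bound that we know is that of Farias and Li (2017) and its journal version, Farias and Li (2019). As we recall it, their proof applies the Yu et al. (2015) variant of the theorem of Davis and Kahan (1970) to the Gram matrices of the unfoldings, and then computes moments of the noise up to order six. (We did not have their appendix at hand.) The two-stage plan is theirs, as is the observation that balanced noise shifts the expected Gram matrix by a multiple of the identity. We keep both.

Two of our other ingredients are also known. The chain of inequalities (5) below is the variational argument of Vu and Lei (2013, Lemma 4.2 and Corollary 4.1), which takes one line for a matrix of rank exactly $r$. Controlling the norm of a random vector through the variance of its square is standard; see Vershynin (2018, §3.1). What we add is the use of this last device, in Lemma 2, to remove the dependence between the two stages.

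Related spectral estimators have been analyzed under other hypotheses. Zhang and Xia (2018) and Xia and Zhou (2019) treat Gaussian noise, Agterberg and Zhang (2024) treat heteroskedastic subgaussian noise, and Auddy and Yuan (2021) treat rank-one tensors with heavy-tailed noise. The theorem considered here allows any rank and non-identically distributed, heavy-tailed noise.

## 4 The Slice Learning Algorithm

The algorithm, without its optional trimming step, has two stages.

**Learning Subspaces:** For $i=1,2$, let $\hat P_i$ be the orthogonal projection onto the span of $r$ leading left singular vectors of $X_{(i)}$, with ties broken in any measurable way. Equivalently, $\hat P_i$ maximizes

$$\|\Pi X_{(i)}\|_F^2=\langle X_{(i)}X_{(i)}^\top,\Pi\rangle$$

over orthogonal projections $\Pi$ of rank $r$.

**Projection:** Return $\hat M^j=\hat P_1X^j\hat P_2$ for $j=1,\dots,n$.

## 5 Recovery Guarantees

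The strength of the signal is measured by the *learning rate*

$$\gamma_M=\frac r{m^2n}\min\left(\sigma_r^2(M_{(1)}),\sigma_r^2(M_{(2)})\right),$$

where $\sigma_r$ is the $r$th largest singular value. The guarantee is vacuous when $\gamma_M=0$, so we assume $\gamma_M>0$. Both $P_1$ and $P_2$ then have rank $r$.

**Assumption 1.** *(Balanced Noise) Let $v^j_{a,b}=\mathsf E[(\epsilon^j_{a,b})^2]$. For each $i=1,2$, all rows of $v_{(i)}$ have the same sum.*

In other words, the rows of $\epsilon_{(i)}$ have equal expected squared length. Farias and Li (2017) phrase the assumption through the 'row-norms' of $v_{(i)}$. These are to be read as $\ell_1$ norms, as above; Appendix B shows that the theorem would be false with Euclidean norms.

**Theorem 1.** *Let $M$ have slice rank $r$ and entries in $[-1,1]$. Let $\epsilon$ be balanced, with independent mean-zero entries whose fourth moments are at most $K^4$. Then the slice learning algorithm satisfies*

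$$\sqrt{\mathrm{SMSE}(\hat M)}\le\frac{K(r+1)}m+\frac{4K(K+1)(K+2)\,r}{\gamma_M\sqrt{mn}}.\tag{2}$$

*In particular, with $c=600$,*

$$\mathrm{MSE}(\hat M)\le\mathrm{SMSE}(\hat M)\le c\left[\frac{K^2r^2}{m^2}+\frac{K^2(K^4+1)r^2}{\gamma_M^2mn}\right].\tag{3}$$

We make two comments before turning to the proof.

**The original theorem:** Theorem 1 of Farias and Li (2017) asserts (3), with an unspecified universal constant, when the sixth moments are at most $K^6$. That hypothesis implies ours by Jensen's inequality.

**Tensor rate:** For bounded $K$ and $\gamma_M=\Theta(1)$, the second term of (3) exceeds that of (1) by a factor of $r$. The next result, proved in Appendix A, brings the MSE down to the order of (1) in this regime.

**Proposition 1.** *Under the hypotheses of Theorem 1,*

$$\mathrm{MSE}(\hat M)\le\frac{3K^2r^2}{m^2}+24K^2(K+2)^2\left[\frac r{\gamma_Mmn}+\frac{K^2r^2}{\gamma_M^2m^2n}\right].$$

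## 6 Proof of the Guarantee

If $K=0$, there is no noise and $\hat M=M$, so assume $K>0$. Every noise entry has variance at most $K^2$. Put $D_i=\hat P_i-P_i$. Both projections lie between $0$ and $I$ in the semidefinite order, so $\|D_i\|_{\rm op}\le1$.

### 6.1 Subspace Error

**Lemma 1.** *For $i=1,2$,*

$$\|D_i\|_{L^2}\le\frac{2K(K+2)\,r}{\gamma_M\sqrt{mn}}.$$

*Proof.* Write $A=M_{(i)}$, $N=\epsilon_{(i)}$ and $Y=A+N$, and drop the index $i$. By independence and balance, $\mathsf E[YY^\top]=AA^\top+\tau I$, where $\tau$ is the common row sum of $v_{(i)}$. Thus

$$YY^\top=AA^\top+\tau I+\Delta,\qquad \mathsf E\Delta=0.$$

Entry $(a,b)$ of $YY^\top$ is a sum of $mn$ independent terms $Y_{ak}Y_{bk}$. Each term differs from a constant by $A_{ak}N_{bk}+N_{ak}A_{bk}+N_{ak}N_{bk}$, which has $L^2$ norm at most $2K+K^2$, whether or not $a=b$. Adding variances over $k$, $a$ and $b$ gives

$$\|\Delta\|_{L^2}\le K(K+2)\sqrt{m^3n}.\tag{4}$$

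The optimality of $\hat P$ and the identity $\operatorname{tr}D=0$ give $0\le\langle YY^\top,D\rangle=\langle AA^\top,D\rangle+\langle\Delta,D\rangle$. Let $\lambda=\gamma_Mm^2n/r$, so that $AA^\top\succeq\lambda P$. Using also $\|D\|_F^2=2r-2\langle P,\hat P\rangle$ and $PA=A$, we obtain

$$\frac\lambda2\|D\|_F^2=\lambda\langle P,I-\hat P\rangle\le\langle AA^\top,I-\hat P\rangle=-\langle AA^\top,D\rangle\le\langle\Delta,D\rangle\le\|\Delta\|_F\|D\|_F.\tag{5}$$

Hence $\|D\|_F\le2\|\Delta\|_F/\lambda$, and (4) finishes the proof. ∎

### 6.2 Reuse of Data

**Lemma 2.** *Let $D$ be a random $m\times m$ matrix with $\|D\|_{\rm op}\le1$, which may depend on $X$ in any way. Then for every $j$, both $\|DX^j\|_{L^2}$ and $\|X^jD\|_{L^2}$ are at most*

$$(K+1)m\,\|D\|_{L^2}+K/2.$$

*Proof.* Let $Z=\|\epsilon^j\|_F^2$, and define the overshoot $R=\max(\sqrt Z-Km,\,0)$. Since $\|M^j\|_F\le m$, we have $\|X^j\|_F\le(K+1)m+R$. Since $\|D\|_{\rm op}\le\min(\|D\|_F,1)$, both $\|DX^j\|_F$ and $\|X^jD\|_F$ are at most

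$$\|D\|_{\rm op}\|X^j\|_F\le(K+1)m\,\|D\|_F+R.$$

It remains to show that $\|R\|_{L^2}\le K/2$. The variable $Z$ is a sum of $m^2$ independent squares, so $\mathsf EZ\le K^2m^2$ and $\operatorname{Var}Z\le K^4m^2$. Whenever $R>0$,

$$R=\frac{Z-K^2m^2}{\sqrt Z+Km}\le\frac{|Z-\mathsf EZ|}{2Km}.$$

Therefore $\|R\|_{L^2}\le K^2m/(2Km)=K/2$. ∎

### 6.3 Proof of Theorem 1

Because $P_1M^jP_2=M^j$,

$$\hat M^j-M^j=P_1\epsilon^jP_2+D_1X^j\hat P_2+P_1X^jD_2.\tag{6}$$

The projections in the first term are deterministic. Adding variances, with $e_1,\dots,e_m$ the standard basis, gives

$$\mathsf E\|P_1\epsilon^jP_2\|_F^2=\sum_{a,b}v^j_{a,b}\,\|P_1e_a\|^2\,\|P_2e_b\|^2\le K^2r^2.\tag{7}$$

The other two terms have Frobenius norms at most $\|D_1X^j\|_F$ and $\|X^jD_2\|_F$. The triangle inequality and Lemma 2 now give

$$\|\hat M^j-M^j\|_{L^2}\le Kr+K+(K+1)m\left(\|D_1\|_{L^2}+\|D_2\|_{L^2}\right).$$

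Inserting Lemma 1 and dividing by $m$ proves (2). To obtain (3), square (2) using $(x+y)^2\le2x^2+2y^2$, and note that $r+1\le2r$ and

$$32(K+1)^2(K+2)^2\le8(5K^2+7)^2\le592(K^4+1).\qquad∎$$

## 7 Conclusion

The recovery guarantee for slice learning follows from the decomposition (6) and two short lemmas. The second lemma shows that reusing the data is harmless for any estimated projections, however they depend on the noise. This removes the need for mixed moment calculations, and with it the sixth moment assumption.

## Appendix

### A Proof of Proposition 1

Take squared norms in (6), sum over $j$, and apply (7):

$$\mathrm{MSE}(\hat M)\le\frac{3K^2r^2}{m^2}+\frac3{m^2n}\sum_{i=1}^2\mathsf E\|D_iX_{(i)}\|_F^2.\tag{8}$$

Fix $i$ and use the notation of Lemma 1. Since $DA=-(I-\hat P)A$, the quantity $\langle AA^\top,I-\hat P\rangle$ in (5) equals $\|DA\|_F^2$. Bounding it through (5) is a familiar step in the analysis of the excess risk of PCA; see Reiß and Wahl (2020). Using also $\|D^2\|_F\le\|D\|_F\le2\|\Delta\|_F/\lambda$, we get

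$$\begin{aligned}\|DY\|_F^2=\langle YY^\top,D^2\rangle&=\|DA\|_F^2+\tau\|D\|_F^2+\langle\Delta,D^2\rangle\\&\le2\|\Delta\|_F\|D\|_F+\tau\|D\|_F^2\\&\le4\left(\frac1\lambda+\frac\tau{\lambda^2}\right)\|\Delta\|_F^2.\end{aligned}$$

By (4), $\tau\le K^2mn$ and $\lambda=\gamma_Mm^2n/r$,

$$\frac{\mathsf E\|DY\|_F^2}{m^2n}\le4K^2(K+2)^2\left[\frac r{\gamma_Mmn}+\frac{K^2r^2}{\gamma_M^2m^2n}\right].$$

Substituting this into (8) proves the proposition. ∎

### B The Norm in the Balance Assumption

We show that equal Euclidean row norms in $v_{(1)}$ and $v_{(2)}$ do not imply (3) for any universal $c$.

Let $m\ge2$ and let $n$ be a multiple of four. In every slice of $M$, let the first row be zero and all other entries be $1/(2\sqrt m)$. Then $r=1$ and $\gamma_M=(m-1)/(4m^2)$.

Set $v^j_{1,b}=1/2$. For $a\ge2$, set $v^j_{a,b}=1$ if $4$ divides $j$, and $v^j_{a,b}=0$ otherwise. Let $\epsilon^j_{a,b}=\pm(v^j_{a,b})^{1/2}$ with independent fair signs, so that $K=1$ is admissible. Every row of $v_{(1)}$ has squared Euclidean norm $mn/4$, and the rows of $v_{(2)}$ are identical.

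Fix $m$ and let $n\to\infty$. By the law of large numbers, almost surely

$$\frac{X_{(1)}X_{(1)}^\top}{mn}\longrightarrow\begin{pmatrix}\frac12&0\\0&\frac14I+\frac1{4m}J\end{pmatrix},$$

where $J$ is the all-ones matrix of order $m-1$. The eigenvalues of the lower block are less than $1/2$, so $\hat P_1\to e_1e_1^\top$. Consequently,

$$\|\hat M^1-M^1\|_F^2\ge\|(I-\hat P_1)M^1\|_F^2\longrightarrow\frac{m-1}4.$$

Fatou's lemma gives $\liminf_n\mathrm{SMSE}(\hat M)\ge(m-1)/(4m^2)$. The right side of (3) tends to $c/m^2$, which is smaller once $m>4c+1$.
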